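\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofsketch}
  {\noindent\textit{Proof sketch.} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\INVN}{\texttt{InvN}}
\newcommand{\INVP}{\texttt{InvP}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{How Much Worse than Normalization and Projection\\
Can the MLE of Randomized Response Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reports collected with Randomized Response (RR) are usually turned into a distribution by normalization, by projection, or by the Maximum Likelihood Estimate (MLE).
Pinz\'on et al.\ recommend the MLE because in their experiments it was never the worst of the three.
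This paper studies how much of that observation can be proved, for independent and identically distributed users.
On every data set, the squared error and the total variation error of the MLE are at most twice those of the worse competitor, and the factor two is optimal for single data sets.
In root mean squared error and in expected total variation, the MLE loses at most a factor $1+O(e^\eps-1)$ against projection, whatever the domain size, sample size and distribution. This order is optimal at every privacy level $\eps$.
However, the MLE can be strictly the worst in expectation.
In total variation this happens for every $\eps$, and the largest relative excess is $\Theta(\min(\eps,1))$.
In mean squared error it happens, by more than $5\%$, for every sufficiently large $\eps$.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users perturb their own data before sending it, and a parameter $\eps>0$ limits what a report can reveal.
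The basic mechanism for categorical data is Randomized Response (RR)~\cite{warner,kbr}.
Inverting RR linearly gives an unbiased estimate of the original distribution, but this estimate may have negative entries.
Three remedies are standard~\cite{kbr}: clipping and normalizing (\INVN), projecting onto the simplex (\INVP), and computing the Maximum Likelihood Estimate (MLE).

Pinz\'on, ElSalamouny, Massot, Miller, Arcolezi and Palamidessi~\cite{source} compared the three experimentally.
They found that \INVN{} wins on flat distributions, that \INVP{} wins on concentrated ones, and that the mean squared error (MSE) of the MLE stays between the two.
They conclude that the MLE is a safe default, since it is never the worst.
As a partial explanation, they prove that the MLE lies on the segment joining the other two estimates when the linear estimate has one negative entry and its other entries are large enough.
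On a large domain there are typically many negative entries, and that theorem does not apply.

We have two objectives.
The first is to find guarantees of this kind that hold without any condition on the data.
The second is to show by examples how far such guarantees can go.
Table~\ref{tab:results} collects the answers.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Error of the MLE} & \textbf{Relative to} & \textbf{At least} & \textbf{At most}\\
\hline
Squared or TV, one data set & worse of the two & $2$ & $2$\\
Root MSE & \INVP & $e^\eps$ & $1+17(e^\eps-1)$\\
Expected TV & \INVP & $e^\eps$ & $1+40(e^\eps-1)$\\
Expected TV & worse of the two & $1+\frac{\min(\eps,1)}{18}$ & $\min(2,1+41\eps)$\\
MSE & worse of the two & $1.05$ (large $\eps$) & $2$\\
\hline
\end{tabular}
\caption{Bounds on the supremum of each ratio at privacy level $\eps$, over all domain sizes, sample sizes and distributions (and data sets, in the first row). TV is total variation.}
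\label{tab:results}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We show that on every data set the squared error of the MLE is at most the \emph{sum} of the other two, and likewise for TV.
The resulting factor two cannot be improved for single data sets (Theorem~\ref{thm:sum}).
\item We determine, up to an absolute constant, the largest relative loss of the MLE against \INVP{} in root MSE and expected TV.
It depends on $\eps$ alone (Theorem~\ref{thm:proj}).
For the MSE, no such bound holds against \INVN{} (Theorem~\ref{thm:coeff}).
\item We show that ``never the worst'' holds for the leading term of the MSE when only the sample size grows (Theorem~\ref{thm:asym}).
It fails in general: in expected TV for every $\eps$ (Theorem~\ref{thm:tv}), and in MSE for every large $\eps$ (Theorem~\ref{thm:mse}).
At $\eps=10$ and on a large enough domain, the MLE can misplace $99.7\%$ of the mass on average, while each competitor misplaces less than $70\%$.
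\end{enumerate}

\section{Preliminaries}

This section fixes the model, defines the estimators and reviews what is known about their comparison.

\subsection{Problem formulation}

Let $\Delta$ be the simplex of distributions on $K\ge2$ categories.
Each of $N$ users draws a value independently from $\theta\in\Delta$.
We call $(K,N,\theta)$ an \emph{instance}.
We write $\norm{\cdot}$ for the Euclidean norm, $v_+=\max(v,0)$, and
\[
d(T,\theta)=\sum_i(\theta_i-T_i)_+=1-\sum_i\min(T_i,\theta_i)
=\tfrac12\norm{T-\theta}_1\qquad(T\in\Delta).
\]
An estimator $T$ has risks $\MSE(T)=\E\norm{T-\theta}^2$ and $\TV(T)=\E\,d(T,\theta)$.

\subsection{The RR mechanism}

RR reports each false value with probability $q=1/(e^\eps+K-1)$ and the true value with probability $p=e^\eps q$.
Let $n_i$ count the reports equal to $i$, and let $\phi_i=n_i/N$ be the histogram.
Set
\[
a=\frac q{p-q}=\frac1{e^\eps-1},\qquad \lambda=Nq=\frac N{K+1/a}.
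\]
The counts are multinomial with means $\mu_i=\lambda(1+\theta_i/a)\in[\lambda,e^\eps\lambda]$.

\subsection{Estimators and earlier comparisons}

The linear estimate is $z_i=(\phi_i-q)/(p-q)=a(n_i/\lambda-1)$.
It has mean $\theta$ and its entries sum to one.
We use one letter for each valid estimator.
\begin{enumerate}
\item $R$ is \INVN, the rescaled positive part $z_+/\norm{z_+}_1$.
\item $P$ is \INVP, the Euclidean projection of $z$ onto $\Delta$.
\item $M$ is the MLE, which is unique~\cite[Theorem~1]{source}.
\end{enumerate}

Kairouz, Bonawitz and Ramage~\cite{kbr} derived the formula for $M$, and found in simulations that $P$ is best on skewed distributions.
Wang et al.~\cite{wang} noticed that a Gaussian approximation of the MLE combines a shift with a rescaling, which makes it a hybrid of $P$ and $R$.
They observed that it performs almost like $P$, and Theorem~\ref{thm:proj} gives a one-sided finite-sample guarantee of this kind for the exact MLE.
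Pastore and Gastpar~\cite{pg} showed that such estimators are asymptotically equivalent for fixed $K$ and fixed $\theta$ with full support.
Consistency of the MLE is proved in~\cite{ep,source}.
The closest result to ours is the collinearity theorem~\cite[Theorem~2]{source}.
We know of no earlier bound on the ratios in Table~\ref{tab:results} that is uniform over instances.

\section{One Formula for the Three Estimators}

For $s\ge0$ let $S(s)=\sum_i(z_i-s)_+$.
This function is continuous, satisfies $S(0)\ge1$, and decreases strictly until it reaches zero.
So there are unique thresholds $0\le t\le\tau$ with
\begin{equation}\label{eq:thresholds}
S(t)=1+t/a,\qquad S(\tau)=1.
\end{equation}
For $s\in[0,\tau]$ define the distribution $T(s)_i=(z_i-s)_+/S(s)$. Then
\begin{equation}\label{eq:path}
R=T(0),\qquad M=T(t),\qquad P=T(\tau).
\end{equation}
The last identity is classical~\cite{held}.
The middle one rewrites the formula of~\cite{kbr,source} and is verified in Lemma~\ref{lem:mle}.
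If no entry of $z$ lies in $(0,\tau)$, the path $T$ is a segment, and this covers the case treated in~\cite{source}.
In general the path bends, but any two of its directions make at most a right angle.

\begin{theorem}\label{thm:sum}
For every histogram and every $\theta\in\Delta$,
\[
\norm{M-\theta}^2\le\norm{R-\theta}^2+\norm{P-\theta}^2,
\qquad
d(M,\theta)\le d(R,\theta)+d(P,\theta).
\]
For every $\eps>0$ and each of these two losses, the supremum over instances and histograms of the loss of $M$ divided by the larger of the losses of $R$ and $P$ equals $2$.
\end{theorem}

\begin{proofsketch}
On the part of the path with support $A$, the direction is $z$ restricted to $A$ and centered.
Directions for nested supports have nonnegative inner product, so $M$ lies in the ball with diameter $RP$.
Moreover, each coordinate is unimodal along the path.
For sharpness we build a histogram on which $M$ makes both the mistake of $R$ and the mistake of $P$.
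The full proof is in Section~\ref{sm:sum} (Supplementary Material).
\end{proofsketch}

\section{Theoretical Comparison}

This section compares the risks of the MLE with those of each competitor separately.

\subsection{The MLE and projection}

On a single data set, $P$ may equal $\theta$ while $M$ does not.
On average, however, $M$ stays within a factor of $P$ that depends only on $\eps$.

\begin{theorem}\label{thm:proj}
For every $\eps>0$ and every instance,
\begin{align*}
\sqrt{\MSE(M)}&\le\big(1+17(e^\eps-1)\big)\sqrt{\MSE(P)},\\
\TV(M)&\le\big(1+40(e^\eps-1)\big)\TV(P).
\end{align*}
For no $\eps>0$ can $17$ or $40$ be replaced by a number smaller than $1$.
\end{theorem}

\begin{proofsketch}
Compared with $P$, the MLE shrinks a coordinate by at most the fraction $t/(a+t)$.
We charge this loss to the error of $P$ on a \emph{different} histogram, in which some reports of category $i$ are resampled among the other categories.
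If $P$ is accurate at $i$ despite a large $t$, then it underestimates $\theta_i$ once $n_i$ has dropped to its mean or below.
This handles $t\le3$.
For $t>3$, the counts at which $P_i>M_i$ lie within a factor $e^{2\eps}$ of each other, and a bound on binomial probabilities finishes the argument.
See Section~\ref{sm:proj} for the upper bounds and Section~\ref{sm:spike} for the lower bounds.
\end{proofsketch}

\subsection{The MLE and normalization}

When only the number of users grows, the MLE is at least as good as \INVN{} to first order.
The case of interest is a distribution with zero entries, where the equivalence of~\cite{pg} does not apply.

\begin{theorem}\label{thm:asym}
For fixed $K$, $\eps$ and $\theta$, the following limits exist and satisfy
\[
\lim_{N\to\infty}N\,\MSE(M)\le\lim_{N\to\infty}N\,\MSE(R).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sm:asym}.
\end{proof}

This comparison is far from uniform over instances.
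In addition, neither term of the bound in Theorem~\ref{thm:sum} can be discounted, even after taking expectations.

\begin{theorem}\label{thm:coeff}
For every $\eps>0$, the ratio $\MSE(M)/\MSE(R)$ is unbounded over instances.
For constants $\alpha,\beta\ge0$, the inequality $\MSE(M)\le\alpha\,\MSE(R)+\beta\,\MSE(P)$ holds for all $\eps$ and all instances if and only if $\alpha\ge1$ and $\beta\ge1$.
\end{theorem}
\begin{proof}
See Section~\ref{sm:spike}.
\end{proof}

\section{Counterexamples}

The histograms that make Theorem~\ref{thm:sum} sharp are unlikely under $\theta$, so they do not settle the comparison in expectation.
This section does so with a different construction.

\subsection{General setup}

We use one popular category on a flat background:
\begin{equation}\label{eq:spike}
\theta_1=w,\qquad \theta_i=\frac{1-w}{K-1}\quad(i\ge2).
\end{equation}
Normalization flattens the popular category, but spreads its mass widely over the background.
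Projection keeps much of the popular category, but puts the remaining mass on a few categories selected by noise.
For suitable $N$, the MLE both flattens the popular category and concentrates on noise.

\subsection{Total variation}

Let $C(\eps)$ be the supremum of $\TV(M)/\max(\TV(R),\TV(P))$ over all instances.

\begin{theorem}\label{thm:tv}
For every $\eps>0$,
\[
1+\frac{\min(\eps,1)}{18}\le C(\eps)\le\min(2,\,1+41\eps).
\]
For every $\eps\ge10$ there is an instance with $\TV(M)>0.997$, $\TV(R)<0.7$ and $\TV(P)<0.7$.
\end{theorem}

\begin{proofsketch}
Take $N$ of order $K\log K$, so that the largest background entry of $z$ tends to a chosen $h<w$.
Then $t$ and $\tau$ both tend to $h$, and both $M$ and $P$ miss almost all of the background.
Of the popular category, $P$ retains $w-h$ and $M$ retains only $(w-h)\,a/(a+h)$.
Meanwhile $R$ recovers a fixed part of the background.
See Section~\ref{sm:spike}.
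\end{proofsketch}

\subsection{Mean squared error}

The next result concerns the error measure for which the claim of~\cite{source} was made.

\begin{theorem}\label{thm:mse}
Let $g=e^{-1/5}-4/5$, and take~\eqref{eq:spike} with
\[
K=\lceil(e^\eps-1)/g\rceil,\qquad N=\lceil K/5\rceil,\qquad w=\sqrt{150/K}.
\]
As $\eps\to\infty$, both $K\,\MSE(R)$ and $K\,\MSE(P)$ have limits below $148.7$, and $K\,\MSE(M)$ has a limit above $156.4$.
Hence $\MSE(M)>1.05\max(\MSE(R),\MSE(P))$ for all sufficiently large $\eps$.
\end{theorem}

\begin{proofsketch}
The background counts are asymptotically Poisson with mean $1/5$.
The parameters put the MLE at the bend of the path where the categories reported once are discarded.
All three limits are then explicit in terms of Poisson moments.
See Section~\ref{sm:mse}.
\end{proofsketch}

\paragraph{Discussion.}
These examples do not contradict the measurements in~\cite{source}, which concern Zipf distributions and particular data sets.
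They show that the ordering seen there does not hold for every distribution.

\section{Conclusion}

The MLE of RR is robust in two provable senses.
Its squared and TV errors never exceed the sums of those of its competitors, and its root MSE and expected TV are at most $1+O(e^\eps-1)$ times those of projection.
The first bound is sharp on single data sets and the second has the optimal order.
The stronger statement that the MLE is never the worst is false.

Some questions remain open.
We have not determined the largest ratio between the MSE of the MLE and that of the worse competitor: over all $\eps$, it lies between $1.05$ and $2$.
We also do not know whether this ratio can exceed $1$ for small $\eps$, or whether the best factor in Theorem~\ref{thm:proj} is exactly $e^\eps$.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

Besides standard limit theorems, we use two published facts.
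\begin{itemize}
\item[(F1)] If $X\sim\mathrm{Bin}(N,\pi)$ and $\E X<N-1$, then $\Pr(X\le\E X)>1/4$~\cite[Corollary~3]{gm}.
\item[(F2)] Multinomial counts are negatively associated~\cite{jp}.
In particular, for nondecreasing $f$ and any index set $B$, we have
$\mathrm{Var}\sum_{i\in B}f(n_i)\le\sum_{i\in B}\mathrm{Var}f(n_i)$.
\end{itemize}
Throughout, $c=a/(a+t)=1/S(t)$, and $x=\lambda/c$ is the threshold $t$ expressed as a count.
We write $u_B$ for the uniform distribution on a set $B$, and $e_1$ for the point mass at category $1$.

\section{The path and the sum bound}\label{sm:sum}

We first check the formula for the MLE.

\begin{lemma}\label{lem:mle}
$M_i=c\,(z_i-t)_+=a\,(n_i/x-1)_+$ for all $i$.
\end{lemma}

\begin{proof}
The two expressions agree because $z_i-t=a(n_i-x)/\lambda$.
Up to a positive factor and an additive constant, the log-likelihood of $y\in\Delta$ is the concave function $\sum_i(a+z_i)\log(a+y_i)$.
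Take $y=T(t)$.
If $z_i>t$, then $a+y_i=c(a+z_i)$, and the $i$th partial derivative is $1/c$.
Otherwise $y_i=0$, and it is $(a+z_i)/a\le1/c$.
These are the optimality conditions on $\Delta$.
\end{proof}

The point $T(s)$ is the projection of $z/S(s)$ onto $\Delta$.
Such projection paths are known to have shrinking supports (see~\cite{gnr}).
We need two further properties.

\begin{lemma}\label{lem:acute}
$\inner{M-R,P-M}\ge0$, and $M_i\ge\min(R_i,P_i)$ for all $i$.
\end{lemma}

\begin{proof}
Parametrize the path by $\gamma=1/S(s)$, which increases with $s$.
Consider an interval on which $A=\{i:z_i>s\}$ is constant, and let $\bar z_A$ be the mean of $z$ on $A$.
Since $S(s)=|A|(\bar z_A-s)$, on this interval
\[
T=u_A+\gamma v_A,\qquad (v_A)_i=(z_i-\bar z_A)\one\{i\in A\}.
\]
For $B\subseteq A$, the vectors $v_A$ and $v_B$ differ by a constant on $B$, and $v_B$ sums to zero.
Hence $\inner{v_A,v_B}=\norm{v_B}^2\ge0$.
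The path is continuous, so $M-R$ and $P-M$ are nonnegative combinations of directions with nested supports.
This gives the first claim.

As $s$ grows, the smallest entries leave $A$, so $\bar z_A$ grows.
The slope $z_i-\bar z_A$ of $T_i$ therefore decreases while $i\in A$, and $T_i=0$ afterwards.
Thus $T_i$ is first nondecreasing and then nonincreasing, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Expanding the squares gives
\[
\norm{R-\theta}^2+\norm{P-\theta}^2-\norm{M-\theta}^2
=\norm{R+P-M-\theta}^2+2\inner{M-R,P-M},
\]
which is nonnegative by Lemma~\ref{lem:acute}.
That lemma also gives $(\theta_i-M_i)_+\le(\theta_i-R_i)_++(\theta_i-P_i)_+$, and summing over $i$ proves the bound for $d$.

For sharpness, fix $\eps$, an integer $b\ge2$ and $w\in(0,1)$.
Put $t_0=a(b+w-1)$.
Let $B=\{1,\dots,b\}$, and let $D$ consist of $m$ further categories.
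Set $z_1=t_0+1+w$, $z_i=t_0+1$ on the rest of $B$, and $z_i=t_0$ on $D$.
Add enough categories, with a common value in $(-a,0)$, to make $\sum_iz_i=1$.
Then $\phi=q+(p-q)z$ belongs to $\Delta$.
The three estimators are continuous in $\phi$ by~\eqref{eq:thresholds} and~\eqref{eq:path}, and histograms are dense in $\Delta$ as $N$ varies.
So it suffices to work with this $\phi$.

We have $S(t_0)=b+w=1+t_0/a$, hence $t=t_0$.
Also $\tau=t_0+1-(1-w)/b$. Therefore
\[
M=\frac{b\,u_B+we_1}{b+w},\qquad P=we_1+(1-w)u_B,
\]
and $\norm{R-u_D}_1\to0$ as $m\to\infty$.
Take $\theta=we_1+(1-w)u_D$.
As $m\to\infty$,
\[
\norm{R-\theta}^2\to w^2,\quad \norm{P-\theta}^2\to\frac{(1-w)^2}b,\quad
d(R,\theta)\to w,\quad d(P,\theta)=1-w.
\]
Since $M$ is supported on $B$ and $M_1\le2/b$,
\[
\norm{M-\theta}^2\ge\frac1b-\frac{4w}b+w^2,\qquad d(M,\theta)\ge1-\frac2b.
\]
Now let $b\to\infty$, with $w=b^{-1/2}$ for the squared error and $w=1/2$ for $d$.
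Both ratios tend to $2$.
\end{proof}

\section{Comparison with projection}\label{sm:proj}

We begin with bounds for a single histogram.

\begin{lemma}\label{lem:pointwise}
Suppose $M\ne P$, and let $W=\{i:P_i>M_i\}$.
\begin{enumerate}
\item[(a)] $\norm{M-P}\le(1-c)\norm P$.
\item[(b)] $d(M,\theta)-d(P,\theta)\le(1-c)\sum_{i\in W}\theta_i$.
\item[(c)] $\norm{M-\theta}^2-\norm{P-\theta}^2\le(1-c)\sum_{i\in W}\theta_i^2$.
\item[(d)] At least two counts exceed $x$, and $x>a$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t=0$, then $\tau=0$ and $M=P$. So $c<1$.
We can write $M=cP+(1-c)Q$, where
\[
Q_i=\frac c{1-c}\big[(z_i-t)_+-(z_i-\tau)_+\big]\le\ell:=\frac{c(\tau-t)}{1-c}.
\]
Here $Q\in\Delta$, and $Q_i=\ell$ whenever $P_i>0$.

(a) We have $\inner{P,Q}=\ell\ge\norm Q^2$, so $\norm{P-Q}\le\norm P$.

(b) Use $\min(M_i,\theta_i)\ge c\min(P_i,\theta_i)$ on $W$, and $M_i\ge P_i$ elsewhere.

(c) Since $\sum_i(P_i-M_i)=0$, the left side equals
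\[
\sum_i(P_i-M_i)(2\theta_i+2\ell-M_i-P_i).
\]
If $i\notin W$, then $P_i\le M_i\le Q_i\le\ell$, and the term is at most zero.
If $i\in W$, then $Q_i=\ell$.
With $v=P_i-\ell$, the term is $(1-c)\,v\,(2\theta_i-(1+c)v)\le(1-c)\theta_i^2$.

(d) If all counts above $x$ were equal, $M$ and $P$ would both be uniform on those categories.
So there are $j,k$ with $n_j>n_k>x$, and $a/x\le M_j-M_k<1$.
\end{proof}

The next lemma bounds the expectations of these terms by the error of $P$, one coordinate at a time.

\begin{lemma}\label{lem:coupling}
For every category $i$ and $r\in\{1,2\}$,
\begin{align}
\E\big[(t\theta_i)^r\,\one\{t\le3,\ M\ne P\}\big]&\le4\cdot3^r\;\E|P_i-\theta_i|^r,\label{eq:small}\\
\E\big[(1-c)\,\theta_i^r\,\one\{t>3,\ P_i>M_i\}\big]&\le\frac{16}a\;\E(\theta_i-P_i)_+^r.\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Write $\mu=\mu_i$.
Draw $Y_1,\dots,Y_N$ independently from the law of a report conditioned to differ from $i$.
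Independently, draw $n\sim\mathrm{Bin}(N,\mu/N)$.
The histogram of $n$ copies of $i$ together with $Y_1,\dots,Y_{N-n}$ has the correct law.
We prove both bounds conditionally on $Y$.
Every quantity is now a function of $n$, and for $j\ne i$ the count $n_j(n)$ is nonincreasing in $n$.

\emph{Step 1: critical counts.}
Call $n$ \emph{critical} if
\[
n>\mu,\qquad M(n)\ne P(n),\qquad P_i(n)<\theta_i+t(n)/3.
\]
Let $n$ be critical and write $t=t(n)$. We claim that
\begin{equation}\label{eq:critical}
\theta_i-P_i(n')\ge\min(\theta_i,t/3)\qquad\text{for every }n'\le\mu.
\end{equation}
Note that $z_i(n')\le\theta_i$, so the claim is immediate if $\tau(n')\ge t/3$.
Suppose instead that $\tau(n')<t/3$.
By Lemma~\ref{lem:pointwise}(d), some $j\ne i$ has $z_j(n)>t$. Hence
\begin{align*}
1-P_i(n')&=\sum_{j\ne i}\big(z_j(n')-\tau(n')\big)_+
\ge\sum_{j\ne i}\big(z_j(n)-t/3\big)_+\\
&\ge\sum_{j\ne i}\big(z_j(n)-t\big)_++\frac{2t}3
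\ge1-P_i(n)+\frac{2t}3>1-\theta_i+\frac t3,
\end{align*}
where we used $t\le\tau(n)$. This proves~\eqref{eq:critical}.

Lemma~\ref{lem:pointwise}(d) also gives $\mu<n\le N-1$.
By (F1), the counts $n'\le\mu$ have total probability above $1/4$.
So the critical counts have total probability below $3/4$, and each of them satisfies
\begin{equation}\label{eq:charge}
\min(\theta_i,t(n)/3)^r\le4\,\E(\theta_i-P_i)_+^r.
\end{equation}

\emph{Step 2: small thresholds.}
Let $f(n)=\min(\theta_i,t(n)/3)^r\,\one\{M(n)\ne P(n)\}$.
If $n$ is not critical, one of three cases occurs:
$M=P$; or $n\le\mu$, in which case $P_i\le(\theta_i-t)_+$; or $P_i-\theta_i\ge t/3$.
In each case $f(n)\le|P_i(n)-\theta_i|^r$.
Together with~\eqref{eq:charge}, this gives
\[
\E f\le\big(1+\tfrac34\cdot4\big)\E|P_i-\theta_i|^r=4\,\E|P_i-\theta_i|^r.
\]
For $t\le3$ we have $t\theta_i\le3\min(\theta_i,t/3)$, and~\eqref{eq:small} follows.

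\emph{Step 3: large thresholds.}
Let $J=\{n:t(n)>3,\ P_i(n)>M_i(n)\}$, which we may assume is nonempty.
For $n\in J$ we have $z_i>\tau\ge t>3$, so $n>\mu$ and $n>x(n)>a$.
Also $P_i\le1<t/3$, so $n$ is critical.
By~\eqref{eq:charge}, $\theta_i^r\le4\,\E(\theta_i-P_i)_+^r$.
Writing $b(n)$ for the binomial probabilities, it remains to show that
\begin{equation}\label{eq:window}
\sum_{n\in J}(1-c(n))\,b(n)\le4/a.
\end{equation}

Let $n_-=\min J$ and $n_+=\max J$.
On any histogram, all counts are at most $e^\eps x$, by Lemma~\ref{lem:mle} and because the entries of $M$ are at most $1$.
Choose $j\ne i$ with $n_j(n_+)>x(n_+)$. Then
\[
n_+\le e^\eps x(n_+)<e^\eps n_j(n_+)\le e^\eps n_j(n_-)\le e^{2\eps}x(n_-)<e^{2\eps}n_-.
\]
Consequently $\sum_{n\in J}1/n\le1/n_-+\log(n_+/n_-)\le1/a+2\eps$.
For $n\in J$,
\[
1-c(n)=1-\frac\lambda{x(n)}\le1-\frac\lambda\mu\cdot\frac\mu n
\le\Big(1-\frac\lambda\mu\Big)+\Big(1-\frac\mu n\Big)\le\eps+\frac{n-\mu}n.
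\]
The sequence $b$ is nonincreasing from $\lceil\mu\rceil$ on, so
$(n-\mu)\,b(n)\le(n-\lceil\mu\rceil+1)\,b(n)\le1$.
The sum in~\eqref{eq:window} is therefore at most $\eps+\sum_{n\in J}1/n\le3\eps+1/a$.
Since $\eps\le1/a$, this proves~\eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:proj}]
Recall that $1-c\le t/a$ and $1/a=e^\eps-1$.
Lemma~\ref{lem:pointwise}(b) and Lemma~\ref{lem:coupling} with $r=1$ give
\[
\TV(M)-\TV(P)\le\frac{12}a\,\E\norm{P-\theta}_1+\frac{16}a\,\TV(P)=\frac{40}a\,\TV(P).
\]
For the MSE, let $V=\norm{M-P}\,\one\{t\le3\}$.
By Lemma~\ref{lem:pointwise}(a),
\[
V\le\frac ta\norm\theta\,\one\{t\le3,\ M\ne P\}+\frac3a\norm{P-\theta}.
\]
Summing~\eqref{eq:small} over $i$ with $r=2$ and using Minkowski's inequality, we get
$\sqrt{\E V^2}\le(9/a)\sqrt{\MSE(P)}$.
The triangle inequality for $t\le3$ and Lemma~\ref{lem:pointwise}(c) for $t>3$ give
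\[
\norm{M-\theta}^2\le\big(\norm{P-\theta}+V\big)^2+\sum_i(1-c)\,\theta_i^2\,\one\{t>3,\ P_i>M_i\}.
\]
Taking expectations and applying~\eqref{eq:large},
\[
\MSE(M)\le\big[(1+9/a)^2+16/a\big]\MSE(P)\le(1+17/a)^2\,\MSE(P).\qedhere
\]
\end{proof}

\section{The large-sample limit}\label{sm:asym}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Let $U$ be the support of $\theta$, let $k=|U|$, and let $\pi=q+(p-q)\theta$ be the law of a report.
The vector $\sqrt N(z-\theta)$ converges in law to a centered Gaussian $\xi$ with covariance proportional to $\mathrm{diag}(\pi)-\pi\pi^\top$.
Put
\[
\Gamma=\sum_{j\notin U}\xi_j,\qquad m(s)=\sum_{j\notin U}(\xi_j-s)_+,\qquad \delta(s)=m(s)-\Gamma-ks.
\]
We have $t\le a(S(0)-1)\to0$ in probability, so with probability tending to one all entries of $z$ in $U$ exceed $t$.
By~\eqref{eq:thresholds} and the continuous mapping theorem, $\sqrt N\,t$ converges jointly with $\sqrt N(z-\theta)$ to the unique $s^*\ge0$ with $\delta(s^*)=s^*/a$.
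It follows that $\sqrt N(R-\theta)$ and $\sqrt N(M-\theta)$ converge in law to the vector with entries
\begin{equation}\label{eq:limit}
\xi_i-s-\delta(s)\theta_i\quad(i\in U),\qquad(\xi_j-s)_+\quad(j\notin U),
\end{equation}
at $s=0$ and $s=s^*$ respectively.
Every point $T$ of the path satisfies $T\le z_+$, and so $\norm{T-\theta}\le2\sum_i(T_i-\theta_i)_+\le2\norm{z-\theta}_1$.
The fourth moments of $\sqrt N(z-\theta)$ are bounded, so the second moments of the two scaled errors converge as well.

Outside $U$, the entries of~\eqref{eq:limit} are nonnegative and no larger at $s^*$ than at $0$.
On $U$, define
\[
\omega_i=\frac{\pi_i}{\sum_{j\in U}\pi_j}=\frac{a+\theta_i}{ka+1},\qquad \eta_i=\xi_i+\Gamma\omega_i.
\]
The centered vector $\eta$ is uncorrelated with $(\xi_j)_{j\notin U}$, and hence independent of it.
The restriction of~\eqref{eq:limit} to $U$ equals
\[
\eta-m(s^*)\,\omega\quad\text{for }M,\qquad
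\eta-m(0)\,\omega-(m(0)-\Gamma)(\theta-\omega)\quad\text{for }R.
\]
The subtracted vectors depend only on $(\xi_j)_{j\notin U}$, so it is enough to compare their norms.
With $\kappa=1/(ka+1)$ we have $\omega=u_U+\kappa(\theta-u_U)$, and thus
$\inner{\omega,\theta-\omega}=\kappa(1-\kappa)\norm{\theta-u_U}^2\ge0$.
Since $m(0)\ge\Gamma$, the norm for $R$ is at least $m(0)\norm\omega\ge m(s^*)\norm\omega$.
\end{proof}

\section{Analysis of the examples}

\subsection{Fixed privacy level}\label{sm:spike}

One limit computation supplies most of the lower bounds.

\begin{lemma}\label{lem:spike}
Fix $\eps>0$ and $0<h<w\le1$.
Let $I(y)=y\log y-y+1$ and $c_h=a/(a+h)$.
Take $\theta$ as in~\eqref{eq:spike} and $N=\lceil K\log K/I(1+h/a)\rceil$.
As $K\to\infty$, the risks have the following limits:
\[
\begin{array}{c|ccc}
 & R & M & P\\\hline
\sqrt{\MSE} & w & w-c_h(w-h) & h\\
\TV & 1-\Psi(1-w) & 1-c_h(w-h) & 1-(w-h)
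\end{array}
\]
Here $\Psi(v)=\E\min(v,\sqrt{2\pi}Z_+)$ for a standard normal $Z$, and $\Psi(v)\ge v/2-v^2/(4\pi)$.
\end{lemma}

\begin{proof}
We have $\lambda\sim\log K/I(1+h/a)$ and $\mu_i=\lambda(1+O(1/K))$ for $i\ge2$.
For fixed $s>0$, the Chernoff bound and Stirling's formula give
\[
\Pr(z_2>s)=\Pr\big(n_2>\lambda(1+s/a)\big)=K^{-I(1+s/a)/I(1+h/a)+o(1)}.
\]
Let $L(s)$ be the number of $i\ge2$ with $z_i>s$.
By (F2), its variance is at most its mean.
The function $I$ is strictly increasing on $[1,\infty)$.
So, in probability, $L(s)/K\to0$ for all $s>0$, $L(s)\to\infty$ for $s<h$, and $L(s)\to0$ for $s>h$.
Also $z_1\to w$, because its variance is $O(1/\lambda)$.
Therefore $S(s)\to\infty$ for $s<h$, and $S(s)\to(w-s)_+<1$ for $s>h$.
By~\eqref{eq:thresholds}, $t\to h$ and $\tau\to h$.

It follows that $M_1\to c_h(w-h)$ and $P_1\to w-h$.
The other entries of $M$ and $P$ are at most $\max_{i\ge2}(z_i-t)_+\to0$, so their sums of squares tend to zero.
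With probability tending to one, at most $L(h/2)$ of them are positive, so the $\theta$-mass of those categories tends to zero.
Both losses are bounded, and the limits for $M$ and $P$ follow.

Since $S(0)\to\infty$, we have $\max_iR_i\to0$, which gives the limit of $\MSE(R)$.
Let $\zeta_i=(n_i-\lambda)_+/\sqrt\lambda$, so that $R_i=\zeta_i/\sum_j\zeta_j$.
The variable $\zeta_2$ converges in law to $Z_+$ and has bounded second moment.
By (F2) and $\zeta_1/K\to0$, we get $\sum_j\zeta_j/K\to1/\sqrt{2\pi}$ in probability.
Hence $(K-1)R_2$ converges in law to $\sqrt{2\pi}Z_+$. By symmetry,
\[
\TV(R)=1-\E\min(w,R_1)-\E\min\big(1-w,(K-1)R_2\big)\to1-\Psi(1-w).
\]
For the bound on $\Psi$, integrate $\Pr(\sqrt{2\pi}Z>s)\ge\frac12-\frac s{2\pi}$ over $[0,v]$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:proj}]
Take $w=1$ in Lemma~\ref{lem:spike}.
In both rows, the ratio of the limit for $M$ to the limit for $P$ is $(1+a)/(a+h)$.
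As $h\to0$, this tends to $1+1/a=1+(e^\eps-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Theorem~\ref{thm:sum} gives $C(\eps)\le2$, which is below $1+41\eps$ for $\eps>1/40$.
For $\eps\le1/40$, Theorem~\ref{thm:proj} gives $C(\eps)\le1+40(e^\eps-1)\le1+41\eps$.

For the lower bound take $w=1/2$ and $h=3/10$.
The limit of $\TV(R)$ is at most $0.77$, that of $\TV(P)$ is $4/5$, and that of $\TV(M)$ is $1-c_h/5$.
Using $a\le1/\eps$,
\[
C(\eps)\ge1+\frac{1-c_h}4=1+\frac3{40a+12}\ge1+\frac{3\eps}{40+12\eps}\ge1+\frac{\min(\eps,1)}{18}.
\]
For $\eps\ge10$ take $w=0.31$ and $h=\sqrt a<0.007$, so that $c_h<h$.
The limit of $\TV(M)$ exceeds $1-0.31\cdot0.007>0.997$.
The limit of $\TV(P)$ is below $0.697$, and that of $\TV(R)$ is $1-\Psi(0.69)<0.693$.
Any sufficiently large $K$ gives the required instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
Let $\theta$ be uniform, $N=\lfloor\sqrt K\rfloor$ and $K\to\infty$.
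For any $\eps$, the reports are uniform and $\lambda\le N/K\to0$.
Since $(1-\lambda)n_i\le(n_i-\lambda)_+\le n_i$,
\[
\MSE(R)\le\E\norm R^2\le\frac{N+N^2/K}{(1-\lambda)^2N^2}\to0.
\]
By the Poisson limit in the birthday problem, with probability tending to $e^{-1/2}/2$ one category $i$ is reported twice and all others at most once.
On this event $M_i=1$ if $x>1$, and $M_i=a(2/x-1)\ge a$ otherwise.
So $\MSE(M)$ is bounded away from zero as long as $a$ is.
Fixing $\eps$ proves the first claim.

The coefficients $\alpha=\beta=1$ work by Theorem~\ref{thm:sum}.
To see that $\beta\ge1$ is needed, use the same instances with $\eps$ chosen so that $a=N$.
Then $M=P$ on every histogram by Lemma~\ref{lem:pointwise}(d), while $\MSE(R)/\MSE(M)\to0$.
To see that $\alpha\ge1$ is needed, take $w=1$ and $h=\sqrt a$ in Lemma~\ref{lem:spike}, and then let $\eps\to\infty$.
The limits of $\MSE(R)$, $\MSE(M)$ and $\MSE(P)$ tend to $1$, $1$ and $0$.
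\end{proof}

\subsection{The counterexample in mean squared error}\label{sm:mse}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Let $X$ be Poisson with mean $1/5$.
Define $G(y)=\E(X-y)_+$ and $H(y)=\E(X-y)_+^2$.
The function $G$ is strictly decreasing, and for $0\le y\le2$,
\begin{align*}
G(y)&=\tfrac15-y+e^{-1/5}\big(y+\tfrac15(y-1)_+\big),\\
H(y)&=\tfrac15+(\tfrac15-y)^2-e^{-1/5}\big(y^2+\tfrac15(y-1)_+^2\big).
\end{align*}
In particular $G(1)=g$.
As $\eps\to\infty$, we have $aK\to1/g$ and $\lambda\to\lambda_0:=1/(5(1+g))$.
Hence $\mu_i\to\lambda_0(1+g)=1/5$ for $i\ge2$, and $\mu_1\sim\lambda_0gKw$, which has order $\sqrt K$.
So $n_1/(Kw)\to\lambda_0g$ and $n_1/K\to0$ in probability.
By the Poisson limit and (F2), in probability,
\[
\hat G(y):=\frac1K\sum_i(n_i-y)_+\to G(y),\qquad
\frac1K\sum_{i\ge2}(n_i-y)_+^2\to H(y).
\]
The convergence is locally uniform in $y$, because the functions are monotone and the limits are continuous.

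Express a threshold $s$ as the count $y=\lambda(1+s/a)$. Then
\[
S(s)=\frac{aK}\lambda\,\hat G(y),\qquad T(s)_i=\frac{(n_i-y)_+}{K\hat G(y)}.
\]
By~\eqref{eq:thresholds}, the estimators $R$, $M$ and $P$ correspond respectively to
$y=\lambda$, to $\hat G(y)=y/(aK)$ and to $\hat G(y)=\lambda/(aK)$.
These three thresholds converge in probability to $\lambda_0$, to $1$, and to the solution of $G(y)=\lambda_0g$.

Let $T$ be one of the three estimators and $y$ its limiting threshold.
Then, in probability,
\[
\frac{T_1}w\to\frac{\lambda_0g}{G(y)},\qquad
\sum_{i\ge2}T_i\to1,\qquad
K\sum_{i\ge2}T_i^2\to\frac{H(y)}{G(y)^2}.
\]
Since $K\theta_2\to1$ and $Kw^2=150$, we obtain
\begin{equation}\label{eq:poisson}
K\norm{T-\theta}^2\to\frac{H(y)}{G(y)^2}-1+150\Big(1-\frac{\lambda_0g}{G(y)}\Big)^2.
\end{equation}
Moreover $T_i\le(z_i)_+\le(a/\lambda)n_i$ and $a/\lambda=O(1/K)$.
So the left side of~\eqref{eq:poisson} is $O(1+K^{-1}\sum_in_i^2)$.
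This has bounded second moment, because $\E n_2^4=O(1)$ and $\E n_1^4=O(K^2)$.
Hence~\eqref{eq:poisson} also holds in expectation.

Substituting $e^{-1/5}=0.81873075\ldots$ into the formulas for $G$ and $H$ gives these rounded values:
\[
\begin{array}{c|cccc}
 & y & G(y) & H(y) & \lim K\,\MSE\\\hline
R & 0.19632 & 0.16441 & 0.16846 & 148.6\\
M & 1 & 0.018731 & 0.021269 & 156.5\\
P & 1.859065 & 0.0036773 & 0.0020193 & 148.3
\end{array}
\]
Finally, $156.4/148.7>1.05$.
\end{proof}

\end{document}
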